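# How Many Reference Policies Shape a Population? A Double-Exponential Law for Pairwise Entropy-Regularized Mean-Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reference policy can make a desired behavior an equilibrium of an entropy-regularized mean-field game, but under weak regularization other equilibria may survive. We ask how many different references a coordinator who knows the model must distribute to remove them all. We consider finite games with horizon $H$, decoupled dynamics, and rewards that are Lipschitz functions of a bounded pairwise average. Let $B\ge1$ bound the total interaction strength divided by the temperature. For every full-support target policy, $m$ references with $\log m\le e^{2B}\,\mathrm{poly}(B,H)$ make the target exactly the unique equilibrium, and fixed-point iteration converges to it geometrically from every initial flow. The bound does not depend on the numbers of states and actions, and needs no monotonicity, potential or small-coupling condition. An example requires $\log m\ge c\,e^{2B}/B^4$, so in the worst case $\log\log m=2B+O(\log(BH))$ for large $B$. For inner-product interactions the factor $e^{2B}$ disappears. For general Lipschitz rewards, no bound independent of the state space exists. The guarantee extends to every Nash equilibrium of the $N$-agent game in local Markov policies, with error $O(B^2/\sqrt N)$.

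## I. Introduction

Guan, Zhou, Pakniyat and Tsiotras [1] proposed using the reference policy of an entropy-regularized mean-field game to control a population of selfish agents. Such control is reliable when the entropy-regularized mean-field equilibrium (ER-MFE) is unique and the agents can find it. They obtain both properties for a small inverse temperature $\beta$. Related convergence results rest on contraction conditions [2]–[4] or on monotonicity [5]. Outside these regimes, a reference that makes the target an equilibrium can leave many other equilibria in place.

Treating identical agents differently is a known remedy for multiplicity [6], [7]. Implementation under adversarial equilibrium selection has been studied for binary-action supermodular games [8] and for nonatomic games with a strictly concave potential [9]. In regularized games, [10] obtains uniqueness by redesigning the cost matrices, and [11] studies selection by the reference in zero-sum self-play. None of these works bounds the amount of differentiation needed when the interaction is given and has no order or concavity structure.

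Here the coordinator divides the population into $m$ groups and gives each group its own reference. The rewards and $\beta$ are unchanged. Thus $\log m$ measures the private instruction that each agent receives. If deterministic commands were allowed, Carathéodory's theorem would give $m\le H(|\mathcal S|-1)+1$. We ask whether positive references can do the job with a number of groups that does not grow with the state space.

*Contributions:* For the model of [1] the answer is yes, at every temperature. We determine the worst-case value of $\log m$ up to polynomial factors, and show how it depends on the interaction.

| Interaction | Sufficient | Necessary in some game |
|---|---|---|
| Pairwise, as in [1] | $\log m\le e^{2B}\mathrm{poly}(B,H)$ | $\log m\ge c\,e^{2B}/B^4$ |
| Pairwise, inner-product kernel | $\log m\le\mathrm{poly}(B,H)$ | $\log m\ge cB$ |
| Lipschitz in total variation | no state-independent bound | $\log m\ge c\log\lvert\mathcal S\rvert$ |

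Making the target only locally attracting costs $\log m\le\mathrm{poly}(B,H)$ in every pairwise game. The exponential cost therefore comes from distant equilibria. It persists, with a smaller exponent, if an error of $1/10$ in total variation is tolerated.

Unlike the coordinator in the motivating scenario of [1], ours knows the rewards. Theorem 2 allows this knowledge to be approximate. The polynomial factors are large and have not been optimized.

The construction is related to weak regularity [12] and to low-entropy decompositions of measures [13]. It uses Maurey's sampling argument [14], which was applied to strategies of bounded density in [15], and randomized sketches of the kind used in one-way communication [16].

## II. Problem Formulation

*a) Dynamics:* The state space $\mathcal S$ and action space $\mathcal A$ are finite. Time runs over $t=0,\dots,H$, with $H\ge1$ and $\bar H=H+1$. Agents start independently from $\mu_0$ and move according to $s_{t+1}\sim\mathcal T(\cdot|s_t,a_t)$. A Markov policy $\pi$ generates a flow of state distributions $\mathcal B_{\rm prop}(\pi)$. Flows are compared by $d_{\mathcal M}(\mu,\mu')=\max_t d_{\rm TV}(\mu_t,\mu'_t)$.

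*b) Rewards:* We use the rewards of [1], with an additional uncoupled term:
$$R_t(s,a,\mu_t)=r_t(s,a)+\Theta_t\Big(\sum_{s'}L_t(s,a,s')\mu_t(s')\Big).$$

**Assumption 1.** For every $t$, $|L_t|\le\ell_t$ and $\Theta_t$ is $K_t$-Lipschitz on $[-\ell_t,\ell_t]$.

Put $B_t=\beta K_t\ell_t$, and fix any $B\ge\max\{1,\sum_tB_t\}$. Assumption 1 is in force except in Theorem 3(d). The next assumption is used only where stated.

**Assumption 2.** $L_t(s,a,s')=\ell_t\langle\phi_t(s,a),\chi_t(s')\rangle$, where the vectors lie in the unit ball of a Euclidean space of any dimension.

By rescaling we take $\ell_t=1$. Then $\theta_t=\beta\Theta_t$ is $B_t$-Lipschitz on $[-1,1]$.

*c) Regularization:* An agent with a positive reference $\rho$, facing the flow $\mu$, maximizes
$$\mathbb E\sum_{t=0}^H\Big[R_t(s_t,a_t,\mu_t)-\frac1\beta\log\frac{\pi_t(a_t|s_t)}{\rho_t(a_t|s_t)}\Big].$$
The soft Bellman recursion gives the optimal policy $\mathcal B^\rho_{\rm opt}(\mu)$.

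**Definition 1.** A *design* of size $m$ consists of positive references $\rho^1,\dots,\rho^m$ and positive weights $w_j$ summing to one. Each agent receives label $j$ with probability $w_j$, independently of everything else. An ER-MFE is a fixed point of
$$\Gamma(\mu)=\sum_jw_j\,\mathcal B_{\rm prop}\big(\mathcal B_{\rm opt}^{\rho^j}(\mu)\big).$$
The design *enforces* a flow if that flow is its only ER-MFE.

The target is a positive Markov policy $\pi^\star$ with flow $\mu^\star$. We write $p_t$ for its state-action distribution on $\mathcal X=\mathcal S\times\mathcal A$.

*d) Entropy inequalities:* Logarithms are natural, and the constants $c$ and those in $O(\cdot)$ are absolute. We use Pinsker's inequality $\|P-Q\|_1\le\sqrt{2\,\mathrm{KL}(P\|Q)}$ and the variational inequality
$$\mathbb E_PZ\le\lambda^{-1}\big(\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^{\lambda Z}\big),\qquad\lambda>0.\tag{1}$$
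Also, $\mathrm{KL}(\nu\|p)=\sum_xp(x)\psi(\nu(x)/p(x))$, where $\psi(z)=z\log z-z+1\ge0$. The tangent to $\psi$ at $D>1$ gives $\psi(z)\ge(z-D)^+\log D$. Hence
$$\sum_x\big(\nu(x)-Dp(x)\big)^+\le\frac{\mathrm{KL}(\nu\|p)}{\log D}.\tag{2}$$

## III. Entropy-Regularized Games with Several References

We write the target as a mixture of policies, chosen so that an agent must pay a large entropy cost to exploit any reward change that the population can produce.

### A. Optimization for the Regularized MDP

A law $P$ of $(j,s_0,a_0,\dots,s_H,a_H)$ is *admissible* if $(j,s_0)\sim w\otimes\mu_0$ and, given the past, $s_{t+1}\sim\mathcal T(\cdot|s_t,a_t)$. Admissible laws form a convex set.

Given positive policies $\pi^1,\dots,\pi^m$, let $P^\star$ be the law under which group $j$ follows $\pi^j$. Write $\mathbb E^\star$ for its expectation and $\kappa(P)=\mathrm{KL}(P\|P^\star)$.

**Lemma 1.** There are positive references $\rho^j$ with the following property. If each group responds optimally to rewards $\widetilde R_t(s,a)$, the resulting law $P'$ maximizes $\mathbb E_{P'}\xi-\kappa(P')$ over group policies, where
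$$\xi=\beta\sum_t\big[\widetilde R_t(s_t,a_t)-R_t(s_t,a_t,\mu_t^\star)\big].$$
In particular,
$$\kappa(P')\le\mathbb E_{P'}\xi-\mathbb E^\star\xi.\tag{3}$$

*Proof.* Fix $j$ and put $V_{H+1}=0$. Going backward, define
$$Q_t=R_t(\cdot,\cdot,\mu_t^\star)+\mathcal TV_{t+1},\qquad \rho_t^j(a|s)=\pi_t^j(a|s)\,e^{-\beta(Q_t(s,a)-V_t(s))},$$
where $V_t(s)$ normalizes $\rho_t^j(\cdot|s)$. Substitute this reference into the objective. The terms involving $Q$ and $V$ telescope in expectation. Thus $\beta$ times the objective equals $\beta\mathbb EV_0(s_0)+\mathbb E\xi$, minus the relative entropy of the trajectory law with respect to that of $\pi^j$. Average over $j$. Comparison with $P^\star$ gives (3). ∎

For the rewards induced by a flow $\mu$, denote this function by $\xi_\mu=\sum_t\xi_t$. It satisfies $|\xi_\mu|\le2B\,d_{\mathcal M}(\mu,\mu^\star)\le 2B$. Every best response therefore has $\kappa(P')\le4B$.

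### B. Splitting the Target

The next lemma makes prescribed statistics expensive to change. Its size bound is logarithmic in the number of statistics.

**Lemma 2.** Let $0<\eta\le1$ and $k,G\ge1$. For each $t$, let $\mathcal G_t$ be a set of at most $G$ functions $\mathcal X\to[-1,1]$, called *tests*. Suppose that, for each $t$, $\mathcal X$ can be partitioned into at most $e^k$ classes on which every $g\in\mathcal G_t$ varies by at most $\eta/(4\bar H)$.

Then there are equally weighted positive Markov policies $\pi^1,\dots,\pi^m$, with
$$\log m=O(\bar H^4\eta^{-2}k\log2G),$$
whose trajectory laws average exactly to that of $\pi^\star$. Moreover, for every admissible $P$ and every $g\in\mathcal G_t$,
$$|\mathbb E_Pg(s_t,a_t)-\mathbb E^\star g(s_t,a_t)|\le3\eta\max\{\sqrt{\kappa(P)},\kappa(P)\}.\tag{4}$$

*Proof.* See the appendix. ∎

To choose the tests, fix $t$ and drop it from the notation. Regard $L$ as a kernel on $\mathcal X\times\mathcal X$ that ignores the second action, and write $L\nu(x)=\sum_yL(x,y)\nu(y)$. Set
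$$D=e^{2B+2},\qquad\mathcal D=\{\nu:\ 0\le\nu\le Dp,\ \nu(\mathcal X)\le1\}.$$
Define the seminorm
$$\|f\|_*=\sup\{\mathbb E_{\nu'}|f|:\ \nu'\text{ a probability},\ \mathrm{KL}(\nu'\|p)\le5B\}.$$
Let $\sigma^2=D$ in general, and $\sigma^2=\pi/2$ under Assumption 2.

**Lemma 3.** For $0<\eta\le1$ there is a family $\mathcal F$ of functions $\mathcal X\to[-1,1]$ such that:

1. $\log|\mathcal F|=O(B^2\eta^{-2})$;
2. all its members are constant on the classes of one partition with $\exp O(\sigma^2B^2\eta^{-4})$ classes;
3. for every $\nu\in\mathcal D$, some $f\in\mathcal F$ satisfies $\|L\nu-f\|_*\le4\eta$.

*Proof.* See the appendix. ∎

Now fix $\eta=1/(7000B^5)$. At each time with $B_t>0$ we use two kinds of tests.

*Reward tests* are the functions $g_f=(\theta_t\circ f-\theta_t(0))/B_t$, for $f\in\mathcal F$.

*Spectral tests* come from the operator $\varphi\mapsto L(\varphi p)$ on $L^2(p)$. Its Hilbert–Schmidt norm is at most one, so at most $1/\eta$ singular values exceed $\sqrt\eta$. For the corresponding orthonormal left singular functions $u_i$, take
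$$g_i(y)=\sum_xp(x)u_i(x)L(x,y).$$

All tests take values in $[-1,1]$. Refine the partition of Lemma 3 by rounding the spectral tests to a grid of mesh $\eta/(4\bar H)$. Lemma 2 then applies with $k=O(\sigma^2\bar HB^2\eta^{-4})$ and $\log 2G=O(B^2\eta^{-2})$. Together with Lemma 1, it gives a design with
$$\log m=O(\sigma^2\bar H^5B^{44}).\tag{5}$$

### C. Convergence Analysis

Put $\gamma=1-1/(2B+2)$.

**Lemma 4.** For this design, let $P$ and $P'$ be admissible with $\kappa(P')\le5B$, and let $\mu$ be the flow of $P$. Then
$$\mathbb E_{P'}\xi_\mu-\mathbb E^\star\xi_\mu\le\gamma\max\{\kappa(P),\kappa(P')\}.\tag{6}$$

*Proof.* Write $\kappa=\kappa(P)$ and $\kappa'=\kappa(P')$. At a given time, let $\nu$ be the state-action marginal of $P$. The marginal of $P^\star$ is $p$, so $\mathrm{KL}(\nu\|p)\le\kappa$. Also $\xi_t=\theta_t(L\nu)-\theta_t(Lp)$.

*Case 1: $\kappa>1/(36B^2)$.* Let $\nu^-=\min(\nu,Dp)\in\mathcal D$. By (2),
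$$\|L\nu-L\nu^-\|_\infty\le\frac{\kappa}{2B+2}.$$
Choose $f,f_0\in\mathcal F$ approximating $L\nu^-$ and $Lp$ as in Lemma 3. Then
$$\|\xi_t-B_t(g_f-g_{f_0})\|_*\le B_t\Big(\frac{\kappa}{2B+2}+8\eta\Big).$$
This bounds the expected remainder under both $P'$ and $P^\star$. By (4), the expectation of each test changes by at most $15B\eta$. Summing over $t$,
$$\mathbb E_{P'}\xi_\mu-\mathbb E^\star\xi_\mu\le\frac{2B}{2B+2}\,\kappa+46B^2\eta.$$
The last term is at most $1/(144B^3)\le\kappa/(2B+2)$, which proves (6).

*Case 2: $\kappa\le1/(36B^2)$.* Let $\Pi$ be the orthogonal projection of $L^2(p)$ onto the span of the $u_i$. By (4),
$$\|\Pi L(\nu-p)\|_2^2=\sum_i(\mathbb E_\nu g_i-\mathbb E_pg_i)^2\le9\eta\kappa.$$
Next write $\nu-p=\varphi p+(\nu-ep)^+$, where $\varphi=\min(\nu/p,e)-1$. Since $\psi''\ge1/e$ on $(0,e]$ and $\psi$ increases afterward, $\|\varphi\|_2^2\le2e\kappa\le9\kappa$. By (2), the second summand has mass at most $\kappa$. Therefore
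$$\|(I-\Pi)L(\nu-p)\|_2\le3\sqrt{\eta\kappa}+\kappa.$$
Combining the two estimates and summing over $t$,
$$\|\xi_\mu\|_{L^2(P^\star)}\le B(6\sqrt\eta+\sqrt\kappa)\sqrt\kappa\le\sqrt\kappa/3.$$
Pinsker's inequality also gives $|\xi_\mu|\le B\sqrt{2\kappa}<1/4$. Apply (1) to $\xi_\mu-\mathbb E^\star\xi_\mu$ with $\lambda=2$, using $e^z\le1+z+z^2$ for $|z|\le1$. This yields
$$\mathbb E_{P'}\xi_\mu-\mathbb E^\star\xi_\mu\le\tfrac12\kappa'+\tfrac29\kappa.\tag{7}$$
Since $\frac12+\frac29<\frac34\le\gamma$, inequality (6) follows. ∎

**Theorem 1.** Under Assumption 1, the following hold for every $\beta>0$ and every positive target policy $\pi^\star$.

(i) Some design with $\log m=O(e^{2B}\bar H^5B^{44})$ enforces $\mu^\star$. In equilibrium, the population has exactly the trajectory law of $\pi^\star$. From every initial flow, the iterates $\mu^{(i+1)}=\Gamma(\mu^{(i)})$ satisfy
$$d_{\mathcal M}(\mu^{(i)},\mu^\star)\le\sqrt{2B}\,\gamma^{(i-1)/2},\qquad i\ge1.$$

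(ii) Under Assumption 2, the same conclusions hold with $\log m=O(\bar H^5B^{44})$.

(iii) Without Assumption 2, some design with $\log m=O(\bar H^5B^{44})$ makes $\mu^\star$ an ER-MFE that attracts every initial flow within distance $1/(17B^2)$.

*Proof.* Use the design of (5). By Lemma 1, the response to $\mu^\star$ is $P^\star$. By Lemma 2, it has the target trajectory law.

Let $P^{(i)}$ be the response to $\mu^{(i-1)}$, so that its flow is $\mu^{(i)}$. Put $\kappa_i=\kappa(P^{(i)})\le4B$. Inequalities (3) and (6) give $\kappa_{i+1}\le\gamma\max\{\kappa_i,\kappa_{i+1}\}$, and hence $\kappa_{i+1}\le\gamma\kappa_i$. Pinsker's inequality gives the stated rate, which also implies uniqueness. This proves (i) and (ii).

For (iii), keep only the spectral tests. These are all that Case 2 uses. If $d_{\mathcal M}(\mu^{(0)},\mu^\star)\le1/(17B^2)$, then (3) and Pinsker's inequality give
$$\kappa_1\le2\|\xi_{\mu^{(0)}}\|_\infty^2\le\frac{8}{289B^2}<\frac1{36B^2}.$$
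By (3) and (7), $\kappa_{i+1}\le\frac49\kappa_i$ for all $i\ge1$. ∎

### D. Error Bounds for Finite Populations and Inexact Rewards

In the $N$-agent game, rewards are evaluated at the empirical state distribution. Each agent chooses, for each label, a Markov policy depending on its own state, and pays the entropy cost for that label's reference.

**Theorem 2.** Use the design of Theorem 1(i) or (ii). Suppose the true rewards are $R_t+\Delta_t$, where the functions $\Delta_t(s,a,\mu_t)$ satisfy $\beta\sum_t\sup|\Delta_t|\le\varepsilon$. Then every ER-MFE of the true game is within $(2B+2)\varepsilon$ of $\mu^\star$. In every Nash equilibrium of the true $N$-agent game, each agent's trajectory law, averaged over its label, is within
$$(2B+2)\big(\varepsilon+3B/\sqrt N\big)$$
of the target law in total variation.

*Proof.* Let $z=\varepsilon+3B/\sqrt N$. We may assume $z\le1/4$, since the bound is otherwise trivial. Let $P^i$ be agent $i$'s law, let $P=N^{-1}\sum_iP^i$, and let $\mu$ be the flow of $P$.

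The agents' trajectories are independent. Given that agent $i$ is at $(s,a)$, its pairwise average therefore differs from $\sum_{s'}L_t(s,a,s')\mu_t(s')$ by at most $2/N+1/\sqrt N$ in mean absolute value. Hence agent $i$ solves the problem of Lemma 1 with $\xi=\xi_\mu+\zeta^i$, where $|\zeta^i|\le z$. In particular, $\kappa(P^i)\le4B+2z\le5B$.

Let $\bar\kappa=\max_i\kappa(P^i)$. Convexity gives $\kappa(P)\le\bar\kappa$. Applying (3), (6) and Pinsker's inequality to a maximizing agent,
$$\bar\kappa\le\gamma\bar\kappa+z\sqrt{2\bar\kappa}.$$
Thus $\sqrt{\bar\kappa/2}\le(2B+2)z$, and Pinsker's inequality gives the claim. For an ER-MFE, use the same argument with a single law and $z=\varepsilon$. ∎

## IV. Examples and Lower Bounds

### A. Resource Allocation

The general bound can be far from the cost of a particular game. Consider an allocation problem like that of [1]. Agents start at a common node and move deterministically on a graph. They receive only a terminal reward $h(s,\mu_H(s))$, which is $K$-Lipschitz in its second argument. Then $m\le2\beta K+1$ references enforce any positive target.

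To see this, start with the reachable terminal nodes as singleton cells. Merge two cells whenever their combined target mass is at most $1/(\beta K)$. At the end, at most one cell has mass at most $1/(2\beta K)$, so there are at most $2\beta K+1$ cells $C_j$.

Set $w_j=\mu_H^\star(C_j)$. Give group $j$ the target trajectory law reweighted by $(1-\epsilon)\mathbf 1_{C_j}(s_H)/w_j+\epsilon$. These laws come from positive Markov policies and average to the target. With the references of Lemma 1, a group's response reweights its law by $e^{\xi(s_H)}$.

If $P_j^\xi$ is the resulting terminal law, the derivative in $\xi$ of the population mass at $s$ has $\ell_1$ norm
$$2\sum_jw_jP_j^\xi(s)\big(1-P_j^\xi(s)\big).$$
At $\epsilon=0$ this is zero on singleton cells and at most $1/(2\beta K)$ on the others. Since $\xi$ ranges over a bounded set, the map on terminal distributions is a sup-norm contraction for small $\epsilon>0$.

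### B. Games That Need Many References

In the following games $H=1$ and $\mathcal S=\mathcal A$. Agents start at a common state, choose $s_1=a_0$, and receive a reward depending only on $s_1$ and $\mu_1$. The target is uniform, with terminal law $p$.

**Theorem 3.** There is $c>0$ such that the following hold for all sufficiently large $B$.

(a) In some game satisfying Assumption 1 with $\sum_tB_t=B$, every design that enforces the target has $\log m\ge c\,e^{2B}/B^4$.

(b) In some such game, every design whose equilibria all lie within distance $1/10$ of the target has $\log m\ge c\,e^{B/2}$.

(c) In some such game satisfying Assumption 2, every design that enforces the target has $\log m\ge\lfloor B/2\rfloor/4$.

(d) For each $d\ge2$ there is a game with $2^d$ states, $\beta=2$, and a reward bounded by one and $8$-Lipschitz in total variation, in which enforcing the target requires $\log m>d/128$. This reward is not required to be pairwise.

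*Proof.* We begin with two observations.

First, let $X$ be uniform on $[q]^d$ and let $J$ take at most $m$ values. Independence of the coordinates gives, for the mutual information,
$$\log m\ge I(J;X)\ge\sum_iI(J;X_i)=\sum_i\frac1q\sum_{b\in[q]}\mathbb E\,\psi\big(q\,\mathbb P(X_i=b\mid J)\big).\tag{8}$$
Since $\psi>1/7$ on $[0,1/2]$, some set $C=\{x:x_i=b\}$ satisfies
$$\mathbb P\Big\{\mathbb P(X\in C\mid J)<\frac1{2q}\Big\}\le\frac{7\log m}{d}.\tag{9}$$

Second, suppose the terminal reward is $L\nu(x)$ with $L$ symmetric, and $\beta=B$. Maximize
$$\frac B2\langle\nu,L\nu\rangle-\sum_jw_j\mathrm{KL}(P_j\|\rho_0^j),\qquad\nu=\sum_jw_jP_j,$$
over the groups' terminal laws $P_j$. A maximizer satisfies $P_j\propto\rho_0^je^{BL\nu}$, so it is an ER-MFE. Substituting this identity, maximality says that all alternative laws $P'_j$, with average $\nu'$, satisfy
$$\frac B2\langle\nu'-\nu,L(\nu'-\nu)\rangle\le\sum_jw_j\mathrm{KL}(P'_j\|P_j).\tag{10}$$

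*(a)* Let $\mathcal S=[q]^d$. A state is a schedule that selects one of $q$ places on each of $d$ days. Let $M(x,y)=1$ if $x_i=y_i$ for some $i$, and $M(x,y)=0$ otherwise. Take $L=2M-1$, $\Theta(z)=z$ and $\beta=B$. An agent is thus rewarded for the fraction of the population that it meets. Set
$$q=\Big\lfloor\frac{e^{2B}}{60B}\Big\rfloor,\qquad d=\Big\lfloor\frac q{250B^2}\Big\rfloor.$$

Suppose the target is an ER-MFE, with group laws $P_j$, and that $\log m\le d/(28B)$. We construct a second equilibrium. By (9), there is a set $C=\{x_i=b\}$ for which the groups with $P_j(C)<1/(2q)$ have total weight at most $1/(4B)$.

Since $Mp$ is constant, the response to a terminal law $\nu$ is
$$\Gamma(\nu)(x)=\sum_jw_j\frac{P_j(x)e^{2BM\nu(x)}}{Z_j}\le p(x)\,e^{2BM\nu(x)}.\tag{11}$$
The inequality holds because each normalizer $Z_j$ is at least one. Let $\mathcal K$ be the set of probabilities $\nu$ such that
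$$\nu(C)\ge1-\frac1{2B},\qquad\nu\le e^{2B}p\ \text{ on }C,\qquad\nu\le e\,p\ \text{ off }C.$$
This set is compact and convex, and it contains the uniform law on $C$.

Take $\nu\in\mathcal K$ and $x\notin C$. The schedules meeting $x$ have $p$-mass at most $d/q$. Those that also belong to $C$ have $p$-mass at most $d/q^2$, since they must meet $x$ on a day other than $i$. Hence
$$M\nu(x)\le\Big(e+\frac{e^{2B}}q\Big)\frac dq\le\frac{e+120B}{250B^2}\le\frac1{2B}.$$
For $x\in C$ we have $1-1/(2B)\le M\nu(x)\le1$. By (11), $\Gamma(\nu)$ satisfies both pointwise bounds.

Moreover, a group with $P_j(C)\ge1/(2q)$ places mass at most
$$\frac{e}{e^{2B-1}/(2q)}\le\frac{2e^2}{60B}<\frac1{4B}$$
outside $C$. Adding the weight of the remaining groups gives $\Gamma(\nu)(C)\ge1-1/(2B)$. So $\Gamma(\mathcal K)\subseteq\mathcal K$, and Brouwer's theorem gives an equilibrium in $\mathcal K$, which differs from $p$. Enforcement therefore requires $\log m>d/(28B)\ge c\,e^{2B}/B^4$.

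*(b)* Use the same game with $q=\lfloor e^{B/2}/2\rfloor$ and $d=\lfloor q/100\rfloor$. Take the maximizing equilibrium of (10). By hypothesis, $d_{\rm TV}(\nu,p)\le0.1$. Couple its label and terminal state $(J,X)$ with a uniform $X'$ so that $E=\mathbf 1\{X=X'\}$ has mean at least $0.9$.

Suppose $\log(2m)\le d/140$. Apply (9) to $X'$ and the label $(J,E)$ to obtain a set $C$ with exceptional probability at most $0.05$. For every nonexceptional value $(j,1)$ of $(J,E)$, condition the corresponding component of $P_j$ on $C$. Leave the other components unchanged.

The resulting laws satisfy $P'_j\le2qP_j$ and $\nu'(C)\ge0.85$. Also $M\nu\le0.1+d/q\le0.11$ everywhere. The left side of (10) is therefore at least $B(0.85^2-0.22)>B/2$, while the right side is at most $\log(2q)\le B/2$. This contradiction proves (b).

*(c)* Take $\mathcal S=\{\pm1\}^d$, $d=\lfloor B/2\rfloor$, $L(x,y)=\langle x,y\rangle/d$, $\Theta(z)=z$ and $\beta=B$. If the target is the only equilibrium, it satisfies (10).

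Let $v_i=\mathbb E\,\mathrm{Var}(X_i\mid J)$. Reweight each $P_j$ by $e^{\tau x_i}$ and let $\tau\to0$. The second-order terms of (10) give $(B/d)v_i^2\le v_i$, so $v_i\le1/2$. By Pinsker's inequality,
$$I(J;X_i)\ge\tfrac12\mathbb E\big[\mathbb E(X_i\mid J)^2\big]=\tfrac12(1-v_i)\ge\tfrac14.$$
Now apply (8).

*(d)* On $\{\pm1\}^d$, define
$$c_i(\nu)=\Big(\mathbb E_\nu x_i-\max_{k\ne i}|\mathbb E_\nu x_k|\Big)^+,\qquad R(x,\nu)=\sum_ic_i(\nu)x_i.$$
At most one $c_i(\nu)$ is positive, and each $c_i$ is $4$-Lipschitz in total variation. Thus $|R|\le1$, $R$ is $8$-Lipschitz, and $R(\cdot,p)=0$.

Suppose the target is an ER-MFE and $\log m\le d/128$. By (8) and Pinsker's inequality, some $i$ has $\mathbb E|\mathbb E(X_i\mid J)|\le1/8$. Let $\nu^\tau$ be the population's response to the reward $\tau x_i$. Group $j$ has normalizer $\cosh2\tau+\mathbb E(X_i\mid J=j)\sinh2\tau$. Hence $\nu^\tau$ is within $1/8$ in $\ell_1$ of the product law $p(x)e^{2\tau x_i}/\cosh2\tau$.

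For $\tau\in[1/2,1]$ it follows that $1\ge c_i(\nu^\tau)\ge\tanh1-1/4>1/2$. The continuous map $\tau\mapsto c_i(\nu^\tau)$ therefore has a fixed point in $[1/2,1]$, which gives a second equilibrium. ∎

Let $m^*(B,H)$ be the least $m$ such that every positive target can be enforced with at most $m$ references, in every game of horizon $H$ satisfying Assumption 1 with $\sum_tB_t\le B$.

**Corollary 1.** The number $m^*(B,H)$ is finite. For all sufficiently large $B$ and all $H\ge1$,
$$\log\log m^*(B,H)=2B+O(\log(BH)).$$

*Proof.* Combine Theorem 1(i) with Theorem 3(a), appending reward-free stages when $H>1$. ∎

## V. Conclusion

With decoupled dynamics and pairwise rewards, an informed coordinator can enforce any full-support behavior at any temperature. The number of references required is bounded in terms of the interaction strength and the horizon alone. This property comes from the pairwise form used in [1], and it fails for general Lipschitz rewards. The worst-case instruction length is $e^{2B}$ up to polynomial factors, while local attraction and inner-product interactions need only polynomial length. It remains open whether the dependence on $H$ can be removed, and what the corresponding law is for coupled dynamics.

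## Appendix

*Proof of Lemma 2.* Put $\delta=\eta/(2\bar H)$ and $\epsilon=\eta^2e^{-2\bar H/\eta}/(8\bar H^3)$.

*Coding distributions.* Let $n=\lfloor32\delta^{-2}\log2G\rfloor+1$. By Hoeffding's inequality, every probability on $\mathcal X$ has a sample of size $n$ that reproduces the means of all $g\in\mathcal G_t$ within $\delta/4$. Fix one such sample, and call the list of its classes the *time-$t$ code* of the probability. There are at most $e^{nk}$ codes. Probabilities with the same code give each test the same mean up to $\delta$.

*Constructing the policies.* Let $U=\lceil e^{\bar Hnk}/\epsilon\rceil$. Labels are uniformly distributed vectors $j=(j_0,\dots,j_H)\in[U]^{\bar H}$. Since $\log(1/\epsilon)=O(\bar H/\eta)$, the size bound follows. We define $\pi^j_t$ backward in time, as a function of $(j_t,\dots,j_H)$.

Fix $j_{t+1},\dots,j_H$ and a state $s$. Each action $a$, followed by the policies already defined, determines the law of $(s_\tau,a_\tau)$ for every $\tau\ge t$. The list of the codes of these laws is the *type* of $a$. There are at most $e^{\bar Hnk}$ types.

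Divide $[0,1]$ into intervals $I_a$ of lengths $\pi_t^\star(a|s)$, with actions of the same type placed consecutively. Define
$$\hat\pi(a|s)=U\,\Big|I_a\cap\Big[\frac{j_t-1}U,\frac{j_t}U\Big]\Big|,\qquad\pi_t^j=(1-\epsilon)\hat\pi+\epsilon\pi_t^\star.$$
This policy is positive, and its average over $j_t$ is $\pi_t^\star$. For all but an $\epsilon$ fraction of the values of $j_t$, the distribution $\hat\pi(\cdot|s)$ is supported on one type.

Average the probability of a trajectory over $j_0$, then over $j_1$, and so on. At each step only one remaining factor depends on the index being averaged. The result is the target trajectory law. Stopping after $j_{t-1}$ shows also that $s_t$ is independent of $(j_t,\dots,j_H)$ under $P^\star$.

*Proving (4).* Fix $g\in\mathcal G_\tau$. For $t\le\tau$, let $Q_t^j(s,a)$ be the expectation of $g(s_\tau,a_\tau)$ when starting from $(s,a)$ at time $t$ and then following $\pi^j$. Let $V_t^j(s)=\sum_a\pi_t^j(a|s)Q_t^j(s,a)$, and put
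$$Z=\sum_{t\le\tau}\big[Q_t^j(s_t,a_t)-V_t^j(s_t)\big].$$
For every admissible $P$, telescoping gives $\mathbb E_PZ=\mathbb E_Pg-\mathbb E^\star g$. In particular, $\mathbb E^\star Z=0$.

By the independence just proved, with $P^\star$-probability at least $1-2\epsilon$ the distribution $\hat\pi(\cdot|s_t)$ is supported on one type and $a_t$ has that type. In this event the $t$-th summand has magnitude at most $\delta+2\epsilon\le\eta/\bar H$. Thus $|Z|\le\eta$ outside an event of probability at most $2\bar H\epsilon$, and $|Z|\le2\bar H$ always.

Using $e^z\le1+z+z^2e^{|z|}/2$, for $|\lambda|\le1/\eta$ we obtain
$$\mathbb E^\star e^{\lambda Z}\le1+\frac{\lambda^2}2\big(e\eta^2+8\bar H^3\epsilon\,e^{2\bar H/\eta}\big)\le1+2\lambda^2\eta^2.$$
The case $\kappa(P)=0$ is trivial. Otherwise, apply (1) to $\pm Z$ with $\lambda=\min\{1,\sqrt{\kappa(P)}\}/\eta$ to obtain (4). ∎

*Proof of Lemma 3.*

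*A small net.* Add a point $\partial$ with $L(\cdot,\partial)=0$. Complete $\nu\in\mathcal D$ to a probability $\bar\nu$ by placing its missing mass at $\partial$. Then $\bar\nu\le(D+1)\bar p$, where $\bar p=(Dp+\delta_\partial)/(D+1)$.

Draw $y_1,\dots,y_n$ independently from $\bar\nu$, with $n=\lceil192B/\eta^2\rceil$, and put
$$Y(x)=\frac1n\sum_iL(x,y_i)-L\nu(x).$$
Hoeffding's lemma gives $\mathbb Ee^{\lambda|Y(x)|}\le2e^{\lambda^2/(2n)}$. By (1) and Jensen's inequality,
$$\mathbb E\|Y\|_*\le\inf_{\lambda>0}\Big(\frac{6B}\lambda+\frac\lambda{2n}\Big)=\sqrt{12B/n}\le\eta/4.$$
The tuples with $\|Y\|_*\le\eta/2$ therefore have $\bar\nu^{\otimes n}$-measure at least $1/2$, and $\bar p^{\otimes n}$-measure at least $\frac12(D+1)^{-n}$.

If $\|L\nu-L\nu'\|_*>\eta$, these sets of tuples for $\nu$ and $\nu'$ are disjoint. A maximal family $\mathcal N\subset\mathcal D$ with such pairwise distances therefore has at most $2(D+1)^n$ members. It is an $\eta$-net for the functions $L\nu$, and $\log|\mathcal N|=O(B^2\eta^{-2})$.

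*A one-bit estimator.* We construct a random function $b:\mathcal X\to\{\pm1\}$, not depending on $\nu$, and random weights $W_\nu$ such that
$$\mathbb E[W_\nu b(x)]=L\nu(x),\qquad\mathbb EW_\nu^2\le\sigma^2\qquad(\nu\in\mathcal D).$$
In general, draw $y\sim p$ and an independent $u$ uniform on $[-1,1]$. Take
$$b(x)=\operatorname{sgn}(L(x,y)-u),\qquad W_\nu=\nu(y)/p(y).$$
The estimator is unbiased, and $\mathbb EW_\nu^2=\sum_y\nu(y)^2/p(y)\le D$.

Under Assumption 2, add a coordinate on which $\chi$ vanishes so that every $\phi(x)$ becomes a unit vector. For a standard Gaussian vector $\omega$, take
$$b(x)=\operatorname{sgn}\langle\phi(x),\omega\rangle,\qquad W_\nu=\sqrt{\pi/2}\,\Big\langle\sum_y\nu(y)\chi(y),\,\omega\Big\rangle.$$
This estimator is also unbiased, and $\mathbb EW_\nu^2\le\pi/2$.

*The partition.* Take $n'=\lceil8(\log|\mathcal N|+6B/\eta)\rceil$ blocks, each containing $\lceil4\sigma^2/\eta^2\rceil$ independent copies of the estimator. For $\nu\in\mathcal N$, let $f_\nu(x)$ be a median of the block averages, clipped to $[-1,1]$. Each $f_\nu$ depends on $x$ only through the same $O(\sigma^2B^2\eta^{-4})$ signs. These signs define the partition.

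By the inequalities of Chebyshev and Hoeffding, $\mathbb P\{|f_\nu(x)-L\nu(x)|>\eta\}\le e^{-n'/8}$. Let $E$ be the set of points $x$ at which this error occurs for some $\nu\in\mathcal N$. Averaging over $x\sim p$ shows that some realization has $p(E)\le e^{-6B/\eta}$. Fix that realization.

Inequality (1) with $\lambda=6B/\eta$ gives $\|\mathbf 1_E\|_*\le\eta$. Hence $\|f_\nu-L\nu\|_*\le3\eta$ for every $\nu\in\mathcal N$. The family $\mathcal F=\{f_\nu:\nu\in\mathcal N\}$ has all three properties. ∎
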